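# Optimal exact covers of linear orders have time–space product between $3.56^n$ and $O(3.781^n)$

Claude

*Autonomous unpublished manuscript*

## Abstract

Under an order-modular prior and a bound on the number of parents, the arc posteriors of a Bayesian network on $n$ nodes can be computed from any family of partial orders that exactly covers the linear orders. The cost is governed by the numbers of ideals of the members. The best known family consists of parallel bucket orders and has time–space product about $3.93^n$. Here, we construct from the binary Golay code an exact cover with product $O(3.781^n)$, which needs both less time and less space. We also prove that every family of partial orders covering the linear orders has product at least $3.56^n$. For covers that may overlap, this bound is nearly tight: we show that they attain $O(3.67^n)$.

## 1 INTRODUCTION

Exact Bayesian structure discovery is usually limited by memory rather than by time. Parviainen and Koivisto (2010) save memory by dividing the sum over the linear orders of the nodes among a family of partial orders, and running dynamic programming over the ideals of one member at a time. Because probabilities are added, the family must be an *exact cover*: every linear order must extend precisely one member. They call a family optimal if it minimizes the product of time and space, and leave open the problem of finding one. Their $13*13$ scheme has product about $3.93^n$ and is the best among parallel bucket orders (Koivisto and Parviainen, 2010). To our knowledge, no better exact cover by partial orders has been published.

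Recent progress has come from relaxing the requirements. In optimization problems a linear order may be visited more than once. Ameli, Nederlof, and Wang (2026) use this freedom to reach $3.7492^n$ with overlapping partial orders. They also prove that regular bipartite orders cannot beat $3.6^n$, and suggest seeking strong bounds for general orders. They and, independently, Dallant and Kozma (2026) further replace ideals by arbitrary set systems. For these, Andoni et al. (2026) locate the optimal base between $3.1818$ and $3.1819$; the former number is also the best published lower bound for general partial orders. The algorithms behind these records assume idempotent addition. For general sums, Dallant and Kozma obtain $3.864^n$ with set systems.

In this paper, we return to partial orders and narrow the possible range of the optimal base from both sides.

| Family of partial orders | Previous range | New range |
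|---|---|---|
| Exact cover | 3.1818 to 3.9271 | 3.56 to 3.781 |
| Cover, overlaps allowed | 3.1818 to 3.7492 | 3.56 to 3.67 |

After fixing notation in Section 2, we give the main construction in Section 3. It groups linear orders by the basis that the greedy algorithm selects from a generator matrix of the Golay code, and then couples many copies of this cover. In Section 4 we prove the lower bound by an entropy argument, whose last step uses numerical values of fourteen one-dimensional integrals. The bound concerns the partial order framework, not arbitrary algorithms. Section 5 shows that no argument that ignores exactness can raise it above $3.67^n$. We do not determine either optimal base.

## 2 PRELIMINARIES

We recall the partial order framework and introduce the class of orders used in our constructions.

### 2.1 IDEALS AND COVERS

Let $P$ be a partial order on an $n$-element set of nodes. An *ideal* is a set that contains all predecessors of its members. We write $\mathcal I(P)$ for the set of ideals and $e(P)$ for the number of linear extensions. An *antichain* is a set of pairwise incomparable nodes. Taking maximal elements is a bijection from ideals to antichains.

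A family $\mathcal P$ of partial orders on the same nodes is a *cover* if every linear order extends at least one member, and an *exact cover* if it extends exactly one. Put
$$T(\mathcal P)=\sum_{P\in\mathcal P}|\mathcal I(P)|,\qquad S(\mathcal P)=\max_{P\in\mathcal P}|\mathcal I(P)|.$$
The *time–space product* of $\mathcal P$ is $T(\mathcal P)S(\mathcal P)$. The name comes from the following result, in which local scores are accessed at unit cost.

**Theorem 1** (Parviainen and Koivisto, 2010, Theorem 8) *Let $\mathcal P$ be an exact cover. Assume complete data and an order-modular prior that allows at most $d$ parents per node, where $\sum_{i\le d}\binom ni\le|\mathcal I(P)|$ for all $P\in\mathcal P$. Then, apart from the cost of listing $\mathcal P$, the posterior probabilities of all arcs can be computed in time $n^{O(1)}T(\mathcal P)$ and space $n^{O(1)}S(\mathcal P)$.*

We write $h$ for the binary entropy function in bits, and use the standard inequality $h(1/2+u)\ge1-4u^2$.

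### 2.2 TWO-LEVEL ORDERS

In a *two-level order*, every node is labeled *lower* or *upper*, and every strict relation goes from a lower node to an upper node. For even $k$, the $k/2*k/2$ bucket orders are the two-level orders with $k/2$ nodes on each level and all possible relations present. The $\binom{k}{k/2}$ such orders form an exact cover.

Given node weights $x_v\ge0$, let
$$W(P)=\sum_{A}\prod_{v\in A}x_v,$$
where $A$ runs through the antichains of $P$. With unit weights, $W(P)=|\mathcal I(P)|$.

## 3 EXACT COVERS FROM THE GOLAY CODE

We proceed in three steps. We obtain an exact cover from any matrix, show how to substitute such a cover for a node of another, and then choose the matrix.

### 3.1 GREEDY COVERS

Let the nodes be the columns of a matrix. For a basis $B$ among the columns, define a two-level order $P_B$ as follows. The lower nodes are those in $B$, and $u\in B$ precedes $v\notin B$ if $u$ occurs in the expansion of $v$ in the basis $B$. The *greedy basis* of a linear order consists of the columns not spanned by their predecessors.

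The next fact is classical. Partitions of the linear orders induced by submodular functions, of which it is an instance, are studied by Postnikov, Reiner, and Williams (2008) and Morton et al. (2009).

**Lemma 2** *A linear order $L$ extends $P_B$ if and only if $B$ is its greedy basis. Hence the orders $P_B$ form an exact cover.*

**Proof** If $B$ is the greedy basis, each $v\notin B$ is spanned by members of $B$ that precede it, so $L$ extends $P_B$. Conversely, if $L$ extends $P_B$, each $v\notin B$ is spanned by its predecessors. Thus the greedy basis is contained in $B$, and so equals $B$. ∎

We call this family the *greedy cover* of the matrix.

### 3.2 SUBSTITUTION

In the orders we use, most antichains lie within one level. Placing copies in parallel lets each copy choose its level separately, which costs a factor of about 2 per copy. The following operation partly synchronizes these choices. It is the 2-sum of matroid theory (Oxley, 2011), phrased for orders.

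Let $K$ and $M$ be disjoint sets and $z$ a further node. Let $\mathcal Q$ be an exact cover on $K\cup\{z\}$ by two-level orders. Let $\mathcal G$ be a greedy cover on $M\cup\{z\}$, where the column $z$ is nonzero and spanned by $M$.

Call $Q\in\mathcal Q$ and $P\in\mathcal G$ *compatible* if $z$ is upper in one and lower in the other. For a compatible pair, define the two-level order $Q\circ P$ on $K\cup M$. It keeps all labels and all relations not involving $z$. In addition, $u$ precedes $v$ whenever $u$ precedes $z$ in one of the two orders and $z$ precedes $v$ in the other.

**Lemma 3** *Every linear order on $K\cup M$ extends $Q\circ P$ for exactly one compatible pair $(Q,P)$.*

**Proof** Let $L$ be a linear order on $K\cup M$. By definition, $L$ extends $Q\circ P$ if and only if $z$ can be inserted into $L$ so that the result respects both $Q$ and $P$.

Scan $M$ in the order $L$. Let $B$ be the greedy basis, and let $\tau$ be the first column at which the columns seen so far span $z$. If $z$ is inserted anywhere after $\tau$, the greedy basis of $M\cup\{z\}$ is $B$. If it is inserted anywhere before $\tau$, the greedy basis is $B'=(B\setminus\{\tau\})\cup\{z\}$. Indeed, $z$ is then accepted and $\tau$ is rejected. Decisions after $\tau$ are unchanged, and a changed decision before $\tau$ would mean that $z$ is spanned earlier.

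Let $L'$ be the linear order on $K\cup\{z\}$ in which $z$ takes the position of $\tau$. Suppose that $L$ extends $Q\circ P$, and fix a suitable insertion of $z$. If it is before $\tau$, then $P=P_{B'}$, so $z$ is upper in $Q$. Moving $z$ later then respects $Q$, and so $L'$ extends $Q$. If it is after $\tau$, then $P=P_B$ and $z$ is lower in $Q$, and moving $z$ earlier again shows that $L'$ extends $Q$. Thus $L$ determines $Q$, and the label of $z$ in $Q$ determines $P$.

Conversely, let $Q$ be the member that $L'$ extends. If $z$ is upper in $Q$, insert it immediately before $\tau$ and take $P=P_{B'}$. Otherwise insert it immediately after $\tau$ and take $P=P_B$. ∎

We next count antichains. Fix weights on $K\cup M$. Let $\beta(P)$ be the total weight of the antichains of $P$ contained in $M$, and let $\alpha(P)$ be the total weight of those among them that have no node comparable to $z$.

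**Lemma 4** *Suppose $\alpha(P)\le\alpha$ and $\beta(P)\le\beta$, where $\alpha\le\beta$. Then $W(Q\circ P)\le\alpha\,W(Q)$ when $z$ has weight $\beta/\alpha-1$ in $Q$.*

**Proof** Consider the antichains of $Q$ contained in $K$. Let $W_1$ be the weight of those that have a node comparable to $z$, and $W_0$ the weight of the others. An antichain of $Q\circ P$ is the union of an antichain in $K$ and one in $M$, at most one of which has a node comparable to $z$. Hence
$$W(Q\circ P)=\beta(P)W_0+\alpha(P)W_1\le\beta W_0+\alpha W_1 .$$
On the other hand, $W(Q)=W_0+W_1+(\beta/\alpha-1)W_0$. ∎

### 3.3 THE GOLAY COVER

We use the following properties of the extended binary Golay code (MacWilliams and Sloane, 1977). It is a self-dual code of length 24 and dimension 12, with nonzero weights 8, 12, 16, and 24. It has 759 words of weight 8 and 2576 of weight 12, whose supports are called *octads* and *dodecads*. Every set of four coordinates lies in exactly five octads.

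From now on, $\mathcal G$ is the greedy cover of a generator matrix of this code, and $z$ is any fixed column.

**Lemma 5** *The cover $\mathcal G$ has $1391040$ members, and $z$ is lower in exactly half of them.*

**Proof** By self-duality, a set of 12 columns is dependent if and only if it contains an octad or is a dodecad. These cases are exclusive, as no word has weight 4.

Two octads in a 12-set meet in four points, so their union is the whole set and their sum is a third octad. There is no fourth. Otherwise the set would support a three-dimensional subcode with seven words of weight 8, whereas such a subcode has total weight at most $12\cdot4<56$.

Each octad meets $4\binom84=280$ others in four points. Thus $759\cdot280/6=35420$ sets of size 12 contain three octads. The number of bases is
$$\binom{24}{12}-\Big(759\binom{16}4-2\cdot35420\Big)-2576=1391040 .$$
Finally, if $[I\mid A]$ generates the code, then so does $[A^{\mathsf T}\mid I]$. Hence the complement of a basis is a basis. ∎

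**Lemma 6** *Let $P\in\mathcal G$.*

*(i) With unit weights, $W(P)\le8935$, $\alpha(P)\le2164$, and $\beta(P)\le6825$.*

*(ii) With all weights equal to $X-1$, where $X=6825/2164$, we have $\alpha(P)\le1.005X^{11}$ and $\beta(P)\le1.335X^{12}$.*

**Proof** Let $P=P_B$, and write the generator matrix as $[I\mid A]$ with the identity on $B$. The rows of $A$ correspond to the lower nodes, the columns to the upper nodes, and the zeros to the incomparable pairs.

A row of $[I\mid A]$ has weight 8 or 12, so a row of $A$ has five zeros or one. Call it *ordinary* or *special*, respectively. The sum of two rows also has weight 8 or 12, so their sets of zeros differ in 6 or 10 positions. It follows that two ordinary rows share two zeros or none, that at most one row is special, and that a special row shares its zero with no other row. The same holds for columns, by self-duality.

Thus either all rows and columns are ordinary, or there are one special row and one special column, which meet in their zero. In both cases an ordinary row shares zeros with exactly $5\cdot4/2=10$ other rows, and likewise for columns.

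Give all nodes weight $x\ge1$ and write $X=1+x$. The antichains within a single level have total weight $2X^{12}-1$. The others are the all-zero submatrices of $A$. Each of these has one row, has one column, or is $2\times2$. With
$$\omega=2x(X^5-1)-5x^2+5x^4,$$
their total weight is $12\omega$ in the first case, and $11\omega+x^2\le12\omega$ in the second.

The antichains containing $z$ have total weight $x\alpha(P)$. Counting them by the same shapes gives
$$\alpha(P)=\begin{cases}X^{11}+(X^5-1)+5x(X^4-1)+10x^3&\text{if $z$ is ordinary,}\\ X^{11}+x&\text{if $z$ is special.}\end{cases}$$
Moreover, $\beta(P)=W(P)-x\alpha(P)$.

For $x=1$ we get $W(P)=8935$ or $8874$, and the pair $(\alpha(P),\beta(P))$ is $(2164,6771)$, $(2164,6710)$, or $(2049,6825)$. This proves (i).

For $X=6825/2164$ we have $X^{11}>307000$ and $X^{12}>968000$. The formulas give $\alpha(P)<X^{11}+1470$ and
$$\beta(P)\le X^{12}+X^{11}+12\omega<1.3171X^{12}+17100 .$$
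This proves (ii). ∎

Already on 24 nodes, $\mathcal G$ has time–space product at most $1391040\cdot8935^2<3.85^{24}$. Substitution reduces the base further.

Let $k$ be the largest even number with $529k\le n$. Start with the $k/2*k/2$ bucket orders. Substitute a copy of $\mathcal G$ for each of the $k$ nodes in turn, and then for each of the resulting $23k$ nodes. Finally, add the remaining $O(1)$ nodes with no relations. By Lemma 3, the result $\mathcal P$ is an exact cover. By Lemma 5, each of the $24k$ substitutions multiplies the number of members by $695520$. Hence
$$|\mathcal P|\le2^k\,695520^{24k}\le e^{0.61164n}.$$

To count the ideals of a member, undo the substitutions in reverse order using Lemma 4. By Lemma 6(i), undoing the second round gives a factor $2164^{23k}$ and leaves $23k$ nodes of weight $X-1$. Put $\alpha=1.005X^{11}$ and $\beta=1.335X^{12}$. By Lemma 6(ii), undoing the first round gives a factor $\alpha^k$ and leaves a bucket order of weight at most $2(\beta/\alpha)^{k/2}$. Therefore
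$$S(\mathcal P)=O\big(2164^{23k}(\alpha\beta)^{k/2}\big)=O\Big(\big[1.342\,(2164\cdot6825)^{23}\big]^{k/2}\Big)=O(e^{0.35916n}).$$

A member is specified by one bucket order and $24k$ choices from fixed finite lists, so the members are easy to enumerate. Since $T(\mathcal P)\le|\mathcal P|S(\mathcal P)$, we have proved the following.

**Theorem 7** *For every $n$ there is an exact cover $\mathcal P$ on $n$ nodes with*
$$T(\mathcal P)=O(2.641^n),\qquad S(\mathcal P)=O(1.433^n),\qquad T(\mathcal P)S(\mathcal P)=O(3.781^n).$$
*Its members can be listed with polynomial delay in polynomial space.*

For comparison, the $13*13$ scheme has $T\approx2.704^n$ and $S\approx1.452^n$.

Every member of our cover is a two-level order, and so has at least $2^{n/2}$ ideals. As $h(0.11)<1/2$, Theorem 1 applies for $d\le0.11n$. Its polynomial factors are absorbed by the rounding of the bases.

**Corollary 8** *Assume complete data, unit-cost local scores, and an order-modular prior with at most $0.11n$ parents per node. Then all arc posteriors can be computed exactly in time $O(2.641^n)$ and space $O(1.433^n)$.*

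## 4 A LOWER BOUND FOR ALL COVERS

We show that every partial order satisfies $|\mathcal I(P)|^2\,n!/e(P)\ge3.56^n$. Following Andoni et al. (2026, Lemma 3.1), we assign random real times to the nodes and expose them one at a time. They bound the entropy of the set of nodes that appear before a given time. We expose the nodes along a linear extension, which lets us enlarge that set to an ideal of higher entropy.

### 4.1 REDUCTION TO ONE NODE

Number the nodes along a linear extension of $P$. Let $Y_1,\dots,Y_n$ be independent exponential variables with mean 1, and let $\mathcal E$ be the event that their order extends $P$. Then $\Pr(\mathcal E)=e(P)/n!$.

Let $m_v$ be the largest $Y_u$ over the strict predecessors $u$ of $v$, or 0 if there are none. Given $\mathcal E$ and $Y_1,\dots,Y_{v-1}$, the variable $Y_v$ has density $f_v(s)=e^{-s}r_v(s)$, where
$$r_v(s)=\frac{\Pr(\mathcal E\mid Y_1,\dots,Y_{v-1},\,Y_v=s)}{\Pr(\mathcal E\mid Y_1,\dots,Y_{v-1})}.$$
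The function $r_v$ vanishes below $m_v$, and is positive, continuous, and bounded above $m_v$. We call a density of this form *admissible with start $m_v$*. Let $F_v$ be its distribution function.

In the rest of this subsection, all probabilities are conditional on $\mathcal E$. The product of the $r_v(Y_v)$ telescopes to $1/\Pr(\mathcal E)$, so
$$\ln\frac{n!}{e(P)}=\sum_v\mathbb E\,D(f_v),\qquad D(f)=\int f(s)\big(\ln f(s)+s\big)\,ds. \tag{1}$$

Define $h^+(p)=h(\max\{p,1/2\})$.

**Lemma 9** *For every $t\ge0$,*
$$\log_2|\mathcal I(P)|\ge\sum_v\mathbb E\big[\mathbf 1\{m_v\le t\}\,h^+(F_v(t))\big].$$

**Proof** Consider the random set
$$J=\big\{v:\ m_v\le t\ \text{ and }\ F_v(Y_v)\le\max\{F_v(t),1/2\}\big\}.$$
It contains every $u$ with $Y_u\le t$. If $v\in J$ and $u$ strictly precedes $v$, then $Y_u\le m_v\le t$, and so $u\in J$. Thus $J$ is an ideal, and its entropy is at most $\log_2|\mathcal I(P)|$.

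The values $Y_1,\dots,Y_{v-1}$ determine $J\cap\{1,\dots,v-1\}$. Given these values, $F_v(Y_v)$ is uniform on $[0,1]$, so the indicator of $v\in J$ has entropy $\mathbf 1\{m_v\le t\}h^+(F_v(t))$. The claim follows from the chain rule, as further conditioning cannot increase entropy. ∎

Fix the constants
$$a=\ln(4/3),\qquad b=\ln3.6,\qquad\mu=\ln(10/9).$$
Let $w$ be Lebesgue measure on $[0,b]$ plus a point mass $\mu$ at $a$. Its total mass is $\ln4$. For an admissible density $f$ with start $m$ and distribution function $F$, put
$$C(f)=D(f)+\int_{[m,\infty)}h^+(F(t))\,w(dt).$$
Integrating Lemma 9 against $w$ and adding (1) gives
$$\ln\frac{|\mathcal I(P)|^2\,n!}{e(P)}\ge\sum_v\mathbb E\,C(f_v). \tag{2}$$

### 4.2 THE COST OF ONE NODE

Minimizing $C$ reduces to a problem in one real variable. For $y\in[0,1]$, define
$$c_y(p)=1-p+\max\{h^+(p)-1+y,\,0\},\qquad\Psi(y)=1+\int_0^1\ln c_y(p)\,dp.$$

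**Lemma 10** *For all $y\in[0,1]$,*
$$\Psi(y)\ge\max\{\,y\ln2.7-0.011,\ \ y\ln3.6-0.116\,\}.$$

**Proof** We first show that $\Psi+h/4$ is concave. It is continuous, so it suffices to consider $0<y<1$. Let $q\in(0,1/2)$ satisfy $h(q)=1-y$, and put $\ell=h'(q)$. Differentiation gives
$$\Psi'(y)=\int_0^{1-q}\frac{dp}{c_y(p)},\qquad\Psi''(y)=\frac1{q\ell}-\int_0^{1-q}\frac{dp}{c_y(p)^2}.$$
On $[0,1-q]$, the function $c_y$ decreases from $1+y$ to $q$, with slope at most $1+\ell$ in absolute value. The last integral is therefore at least $\big(1/q-1/(1+y)\big)/(1+\ell)$, and
$$\Psi''(y)\le\frac1{1+\ell}\Big(\frac1{q\ell}+\frac1{1+y}\Big).$$

Put $\xi=1-2q$. We use the following estimates.

- We have $1-y=q\ell-\log_2(1-q)\le q(\ell+2)$.
- We have $y\le\xi^2$. Also $y\le\ell\xi/4$, since $h'$ is convex on $[q,1/2]$.
- We have $y(1-y)/(1+y)\le3-2\sqrt2<0.18$.
- We have $\ell=(2/\ln2)\operatorname{artanh}\xi\ge2.88\xi+0.96\xi^3$.

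Together they give
$$y(1-y)\Psi''(y)\le\frac{\xi^2+\xi/2+0.18}{1+2.88\xi+0.96\xi^3}\le0.36 .$$
The last inequality says that $\xi^2\le0.18+0.5368\xi+0.3456\xi^3$. It holds because $\xi\le1$ and the last two terms sum to at least $0.86\xi^2$, by the AM–GM inequality. Since $y(1-y)h''(y)/4=-1/(4\ln2)<-0.36$, concavity follows.

Let $\sigma(y)$ be the left side of the claimed inequality minus the right side. The right side is convex, so $\sigma+h/4$ is concave too. On any interval, therefore, $\sigma$ is at least its smaller endpoint value minus $\varepsilon$, where $\varepsilon$ bounds the gap between $h/4$ and its chord.

For an interval of length $\Delta$ inside $(0,1)$, we can take $\varepsilon=\Delta^2/(32\ln2\cdot\min y(1-y))$, with the minimum over the interval. For an interval of length $\Delta\le0.05$ with an endpoint at 0 or 1, treating the two terms of $h$ separately bounds the gap by
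$$\frac1{4\ln2}\Big(\frac\Delta e+\frac{\Delta^2}{8(1-\Delta)}\Big)\le\frac\Delta7 .$$

The table lists values of $\Psi$, obtained by quadrature and rounded down. They can be certified by replacing the concave function $h^+$ with a fine inscribed polygon, which can only lower the integral and makes it elementary. The last column refers to the interval between the row and the one above it.

| $y$ | $\Psi(y)\ge$ | $\sigma(y)\ge$ | $\varepsilon\le$ |
|---|---|---|---|
| 0 | 0 | 0.0110 | |
| 0.03 | 0.024 | 0.0052 | 0.0043 |
| 0.06 | 0.052 | 0.0034 | 0.0014 |
| 0.10 | 0.091 | 0.0026 | 0.0013 |
| 0.15 | 0.142 | 0.0040 | 0.0013 |
| 0.20 | 0.196 | 0.0083 | 0.0009 |
| 0.30 | 0.308 | 0.0210 | 0.0029 |
| 0.50 | 0.542 | 0.0175 | 0.0086 |
| 0.60 | 0.663 | 0.0104 | 0.0019 |
| 0.70 | 0.786 | 0.0053 | 0.0022 |
| 0.80 | 0.912 | 0.0032 | 0.0029 |
| 0.85 | 0.976 | 0.0032 | 0.0009 |
| 0.90 | 1.042 | 0.0051 | 0.0013 |
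| 0.95 | 1.109 | 0.0081 | 0.0024 |
| 1 | 1.180 | 0.0150 | 0.0072 |

On every interval, $\varepsilon$ is smaller than both endpoint values of $\sigma$. Hence $\sigma\ge0$. ∎

**Lemma 11** *Every admissible density $f$ satisfies $C(f)\ge\ln3.56$.*

**Proof** Let $m$ be the start of $f$ and let $s(p)=F^{-1}(p)$ be its quantile function. Since $f(s(p))=1/s'(p)$,
$$D(f)=m+\int_0^1\big((1-p)s'-\ln s'\big)\,dp. \tag{3}$$
We repeatedly use the inequality
$$cx-\ln x\ge1+\ln c\qquad(c,x>0). \tag{4}$$
If $m\ge b$, then (3) and (4) give $C(f)\ge D(f)\ge m\ge\ln3.6$.

Suppose that $m<b$, and put $y=1-h^+(F(b))$. As $h^+$ is nonincreasing,
$$\int_m^bh^+(F(t))\,dt=(1-y)(b-m)+\int_0^1\max\{h^+(p)-1+y,0\}\,s'\,dp .$$
Writing $\Lambda=\int_0^1(c_ys'-\ln s')\,dp$, we obtain
$$C(f)=ym+(1-y)b+\Lambda+\mu\,\mathbf 1\{m\le a\}\,h^+(F(a)). \tag{5}$$
By (4), $\Lambda\ge\Psi(y)$.

First, consider the case $m>a$. Since $b-a=\ln2.7$, Lemma 10 gives
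$$C(f)\ge b+\Psi(y)-y\ln2.7\ge\ln3.6-0.011>\ln3.56 .$$

Second, consider the case $m\le a$. Put $u=\max\{F(a)-1/2,0\}$. We claim that $\Lambda\ge\Psi(y)+4u^2/9$, and may assume that $u>0$. Then $\int_0^{1/2+u}s'\,dp=a-m\le a$. For $\lambda\ge0$, apply (4) with $c_y+\lambda$ in place of $c_y$ on $[0,1/2+u]$. Using $c_y(p)\le2-p$ and $\ln(1+x)\ge x-x^2/2$, we get
$$\begin{aligned}\Lambda-\Psi(y)&\ge\int_0^{1/2+u}\ln\Big(1+\frac\lambda{2-p}\Big)dp-\lambda a\\&\ge\lambda\ln\frac{3/2}{3/2-u}-\frac{\lambda^2}4\ \ge\ \frac{2\lambda u}3-\frac{\lambda^2}4 .\end{aligned}$$
The choice $\lambda=4u/3$ proves the claim.

Now $h^+(F(a))\ge1-4u^2$ and $\mu<1/9$. Hence (5) and Lemma 10 give
$$C(f)\ge b+\mu+\Psi(y)-y\ln3.6\ge\ln4-0.116>\ln3.56 .\qquad∎$$

Lemma 11 bounds each term of (2). Moreover, every cover satisfies $\sum_Pe(P)\ge n!$ and $T(\mathcal P)S(\mathcal P)\ge\sum_P|\mathcal I(P)|^2$. This proves the lower bound.

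**Theorem 12** *Every partial order $P$ on $n$ nodes satisfies*
$$|\mathcal I(P)|^2\ge3.56^n\,\frac{e(P)}{n!}.$$
*Consequently, every cover by partial orders, exact or not, has time–space product at least $3.56^n$.*

We end this section by noting that the obvious way to produce exact covers, branching on comparisons, cannot improve on the trivial order.

**Proposition 13** *Suppose $\mathcal P$ arises from the trivial order by repeatedly splitting a member into two according to the order of an incomparable pair. Then $T(\mathcal P)S(\mathcal P)\ge4^n$.*

**Proof** Consider splitting $P$ on the pair $u,v$. Let $i=|\mathcal I(P)|$, and let $i_0,i_u,i_v,i_2$ count the ideals containing neither node, only $u$, only $v$, and both. The two new orders have $i-i_u$ and $i-i_v$ ideals.

Daykin's (1977) inequality states that $|\mathcal A||\mathcal B|\le|\mathcal A\wedge\mathcal B||\mathcal A\vee\mathcal B|$ for subsets of a finite distributive lattice. It gives $i_ui_v\le i_0i_2$, so
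$$(i-i_u)^2+(i-i_v)^2-i^2=(i_0+i_2)^2-2i_ui_v\ge0 .$$
Thus $\sum_P|\mathcal I(P)|^2$ never falls below its initial value $4^n$. ∎

## 5 COVERS WITH OVERLAPS

We now show that the base in Theorem 12 is within about 3 percent of the best possible. The order found by Ameli et al. (2026) is given by a 6-regular bipartite graph on 58 nodes. We keep the degree but take the graph large and random.

Let $n=2k$, with $k$ lower and $k$ upper nodes. Draw six independent uniform perfect matchings between the levels, and let $u$ precede $v$ in $P$ if some matching joins them.

**Lemma 14** *For every outcome, $n!/e(P)\le e^{1.1692k}$.*

**Proof** Use independent exponential times as in Section 4.1. Integrating out the upper nodes gives $e(P)/n!=\mathbb E\prod_ve^{-m_v}$, where $v$ runs over the upper nodes. Each $m_v$ is the maximum of at most six lower times.

Change measure so that the lower times are independent with an admissible density $f$, with start 0 and quantile function $s$. Then $m_v$ has mean at most $\int_0^1(1-p^6)s'\,dp$. Jensen's inequality and (3) give
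$$\frac1k\ln\frac{n!}{e(P)}\le\int_0^1\big((2-p-p^6)s'-\ln s'\big)\,dp .$$
For $s'=1/(2-p-p^6)$, the right side equals
$$\int_0^1\ln(2+p+p^2+p^3+p^4+p^5)\,dp<1.1692 .\qquad∎$$

The next lemma is the first moment calculation for independent sets in random bipartite graphs (Dyer, Frieze, and Jerrum, 2002; Mossel, Weitz, and Wormald, 2009). We include it to obtain the constant.

**Lemma 15** *The expected number of ideals of $P$ is $O(e^{0.7155k})$.*

**Proof** The expected number of antichains with $xk$ lower and $yk$ upper nodes is
$$\binom k{xk}\binom k{yk}\left[\binom{(1-y)k}{xk}\Big/\binom k{xk}\right]^6\le k^{O(1)}e^{k\Phi(x,y)},$$
where $x+y\le1$ and, with $\phi(t)=t\ln t$,
$$\Phi(x,y)=-\phi(x)-\phi(y)+5\phi(1-x)+5\phi(1-y)-6\phi(1-x-y).$$
It suffices to show that $\max\Phi<0.7155$. On the boundary of the triangle, $\Phi\le\ln2$.

In the interior, put $R=x/(1-x-y)$, $R'=y/(1-x-y)$, and $g(t)=(1+t)^{-5}$. The critical points are given by $R=g(R')$ and $R'=g(R)$. At such a point,
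$$\Phi=5\ln(1+R)+5\ln(1+R')-4\ln(1+R+R'),$$
and this expression increases in both variables.

We have $(g\circ g)'(t)=25\,[\,1+t+(1+t)^{-4}]^{-6}$. The bracket is strictly convex, so the derivative equals 1 at most twice. Thus $g\circ g$ has at most three positive fixed points. One is the fixed point of $g$, which is below $0.286$ and gives $\Phi<0.707$. A sign change locates another in $(0.0637,0.0638)$. Its image under $g$ is the third, and is below $0.7344$. This pair gives $\Phi<0.7155$. ∎

Fix an outcome $P$ with at most the expected number of ideals. By the two lemmas,
$$|\mathcal I(P)|^2\,n!/e(P)=O(e^{1.3001n}),\qquad\text{where } e^{1.3001}<3.67 .$$
For odd $n$, add an isolated node.

To turn $P$ into a cover, we use the random relabeling argument of Ameli et al. (2026) and Dallant and Kozma (2026). Take $\lceil n^2\,n!/e(P)\rceil$ independent uniform relabelings of $P$. A given linear order extends none of them with probability at most $e^{-n^2}<1/n!$, so some choice is a cover.

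**Theorem 16** *For every $n$ there is a cover by partial orders, not necessarily exact, with time–space product $O(3.67^n)$.*

Whether exactness itself increases the optimal base remains open.
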